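# The Price of Uncertainty for Peak-Minimizing EV Charging on Power Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online EV (electric vehicle) charging with hard deadlines on a network described by $m$ linear constraints with nonnegative coefficients, such as linearized voltage limits. The goal is to minimize the peak loading of any constraint. Charging jobs are divisible and have no individual rate limits, and net demand is nonnegative. For a single constraint, the optimal competitive ratio without predictions is $e$. We show that over all networks with $m$ constraints and all time-horizons it is $\Theta(\log m/\log\log m)$. The upper bound is attained by a deterministic polynomial-time algorithm that uses no predictions. The lower bound holds on planar meshed networks with voltage limits, and radial feeders can force $\Omega(\sqrt{\log m})$. If predictions made $\tau$ slots ahead are accurate within a factor $\rho(\tau)$, we show that the worst-case optimal ratio over $T$ slots is, up to absolute constants, the smaller of $\log m/\log\log m$ and $\min_{0\le\tau<T}\{\rho(\tau)+\log(T/(\tau+1))\}$. Finally, for any fixed $\epsilon>0$, we convert any feasible online heuristic into an $O(\log m/\log\log m)$-competitive algorithm whose peak is at most $1+\epsilon$ times that of the heuristic on every input.**

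## I. Introduction

A parked EV can usually receive its energy at any time before it leaves. An operator can use this freedom to keep the grid within its limits, but must do so before knowing which vehicles will come next. The resulting loss, relative to a schedule that knows the future, is the *price of uncertainty*.

For one aggregator behind one meter, this price is well understood. The offline problem was solved in [2], and the optimal competitive ratio without predictions is $e$ [3]. Zhao, Lin and Chen [1] showed how to compute the optimal ratio under predictions of increasing precision, and how to robustify a heuristic so that it attains this ratio. They close by asking about the benefits of smart charging for the grid as a whole.

The main difficulty in a network is that a vehicle loads many constraints at once. With one constraint, the operator only decides how much energy to buy, because serving the earliest deadline first is always optimal. With many constraints, it must also decide *which* vehicles to serve, and the right choice depends on where future demand will appear.

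Existing approaches do not determine the cost of this choice. Merging the $m$ constraints into one gives ratio $O(m)$. Charging at constant rates [2] gives $O(\log T)$ over $T$ slots. Exponential prices for online load balancing [5], [6], with the slots as machines, give $O(\log mT)$. To the best of our knowledge, no horizon-independent bound better than $O(m)$ was known.

Three other lines of work are related. Online vector scheduling has ratio $\Theta(\log d/\log\log d)$ for $d$ resources on identical machines [6], but there the jobs are indivisible, have no deadlines, and are assigned on arrival. Resource augmentation for EV charging is analyzed in [4] for one power limit with individual rate limits. The closest setting is polytope scheduling [7], which has the same packing constraints as ours. For that setting, [8] shows that a constant ratio for weighted flow time is possible at speed $O(\log m)$ and requires speed $\Omega(\sqrt{\log m})$. Flow time is a sum over jobs, whereas we must meet every deadline.

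In this work, we make two contributions. First, we determine the worst-case price of uncertainty of networks up to a constant factor. Without predictions and with an unrestricted horizon, it is $\Theta(\log m/\log\log m)$ (Theorems 1 and 9). Theorem 11 gives its order for every horizon and every profile of relative prediction errors. The lower bounds use only voltage limits, and the ratio is unbounded even on radial feeders (Theorem 2).

Second, we give algorithms that attain these bounds. The key idea is *hedging*. A waiting job reserves a $1/R$ share of its demand each time its price doubles, so it pays only $O(1/R)$ of its final price. A linear program with capacity $O(2^R)$ serves enough jobs early that the final prices remain affordable. Together these give the ratio $O(2^R+(\log m)/R)$. We also give a robustification procedure that provably preserves the performance of the heuristic on every input (Theorem 10). Unlike that of [1], it attains the optimal ratio only in order, and only in the worst case over networks and predictions.

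Several ingredients are borrowed. Exponential prices come from [5], and trading gradually as a price rises comes from one-way trading [9]. The dyadic decomposition and stopping argument are adapted from harmonic analysis [10].

The rest of the paper is organized as follows. Section II defines the model. Section III proves the lower bounds, and Section IV presents the algorithms. Section V treats predictions, and Section VI concludes.

## II. System Model

### A. Model for Network and Demand

There are $n$ load buses and $T$ slots. Logarithms are to base 2, and intervals consist of integers. If the buses draw $E\in\mathbb R_+^n$ in a slot, the *loading* of constraint $i$ is $(AE)_i$. Here $A\in\mathbb R_+^{m\times n}$ is fixed and normalized so that every limit equals 1.

One example is the set of line and transformer ratings of a radial feeder. Another is a *voltage-limited network*: a connected graph of resistive lines fed by one substation, with the same allowed voltage drop at each bus. In the standard linearization [11], [12], $A$ is then the inverse of the Laplacian grounded at the substation. This matrix is nonnegative, and $m=n$.

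Job $j$ has a bus, an arrival slot $r_j$, a deadline $d_j\ge r_j$ and an energy demand. All are revealed at slot $r_j$. Background demand is a job with $r_j=d_j$. The *footprint* $a_j\in\mathbb R_+^m$ is the energy demand times the column of $A$ for that bus. Jobs with $a_j=0$ are ignored.

A schedule serves a fraction $x_j(t)\ge0$ of job $j$ in each slot $t\in[r_j,d_j]$, with $\sum_t x_j(t)=1$. As in [1], there are no individual rate limits. It suffices to plan a total of at least 1, because dropping the excess only lowers the loadings.

### B. Model for Prediction and Uncertainty

We use a multi-level version of the increasing precision model of [1], with relative errors. A *precision profile* is a nondecreasing function $\rho:\{0,1,\dots\}\to[1,\infty]$ with $\rho(0)=1$.

At each slot $t\ge0$, the operator has an interval $[e^L,e^U]$ containing the total energy demand of each triple (bus, $r$, $d$) with $r\ge t$. The intervals are nested over time and satisfy $e^U\le\rho(r-t)\,e^L$, a condition that is void if $\rho(r-t)=\infty$. We write $Y$ for the predictions at slot 0, and $Z$ for everything revealed later. The case of no predictions is $\rho(1)=\infty$.

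### C. Objective

The peak of an online algorithm $\pi$ is

$$E^p_\pi(Z)=\max_t\Big\|\sum_j a_jx_j(t)\Big\|_\infty .$$

The smallest peak of any schedule, $E^*_{\rm off}(Z)$, is the value of a linear program. For every interval $I$,

$$\sum_{j:\,[r_j,d_j]\subseteq I}a_j\le |I|\,E^*_{\rm off}(Z)\,\mathbf 1. \tag{1}$$

The competitive ratio of $\pi$ is the supremum of $E^p_\pi(Z)/E^*_{\rm off}(Z)$ over the inputs consistent with $Y$ and $\rho$. Let $\eta^*_Y$ be its infimum over $\pi$. The *price of uncertainty* $\eta^*(m,T,\rho)$ is the supremum of $\eta^*_Y$ over all $Y$ and all networks with at most $m$ constraints.

*Remark 1:* Randomization does not help. The mean schedule of a randomized algorithm is causal and feasible, and by convexity its peak is at most the expected peak.

*Remark 2:* Renewable supply $u(t)\ge0$ that makes net demand negative can be handled when $Au(t)\le\nu\mathbf 1$ for all $t$. Suppose that some schedule keeps all net loadings at most 1. Then $E^*_{\rm off}\le1+\nu$ for the demand alone. A $\Gamma$-competitive algorithm that ignores the supply therefore keeps the net loadings at most $(1+\nu)\Gamma$.

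### D. A Motivating Example

Fix $K\ge2$. Join an *entry* bus to *stations* $v_1,\dots,v_K$ by lines of resistance 1. Join each station to a *hub* $v_0$ by a line of resistance $K-1$. Let $g(y,y')$ be the drop at $y$, relative to the entry, caused by a unit load at $y'$. Kirchhoff's laws give $g(v_0,v_0)=1$ and, for distinct $i,i'\ge1$,

$$g(v_i,v_i)=1-\frac{K-1}{K^2}\ge\frac34,\qquad g(v_0,v_i)=\frac1K,\qquad g(v_i,v_{i'})=\frac1{K^2}. \tag{2}$$

Thus $g\le1$, and $\sum_{i\ge1}g(y,v_i)=1$ at the hub and at every station.

Place one EV at each station. Suppose that the hub is congested during the first half of their stay, and that one station, not known in advance, is congested during the second half. An offline schedule charges that station's EV first and the others later. It adds at most $1/K$ times the charging rate to the drop at the congested bus.

An online algorithm must either charge all the EVs early, which loads the hub, or risk charging one at the congested station. Either way it adds a constant fraction of the rate. We next make this loss accumulate over $K$ levels.

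## III. Fundamental Limit of the Competitive Ratio

Both constructions start from a *gadget* with one entry bus and several other buses, called *ports*. The entry of the level-0 gadget is the substation. For $k<K-1$, each port of a level-$k$ gadget is the entry of a level-$(k+1)$ gadget. Resistances at level $k$ are multiplied by $B^k$.

Entries are cut vertices. Hence the drop at a bus $z$ is a sum over the gadgets on the path to $z$. If this path uses port $y$ of a level-$k$ gadget, that gadget contributes

$$B^k\sum_{y'}g(y,y')\cdot(\text{total load at port } y' \text{ and beyond it}). \tag{3}$$

For a job at a port of a level-$k$ gadget, we measure *rate* and *work* in units of $B^{-k}$.

### A. Meshed Networks

**Theorem 1:** Let $K\ge2$ and $h\ge0$ be integers. Suppose that $T\ge7K2^K(h+1)$ and $\rho(h+1)\ge K$. Then there are a planar voltage-limited network with at most $(K+2)^K$ load buses and a prediction $Y$ such that $\eta^*_Y\ge3K/64$.

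*Proof:* Use the gadget of Section II-D with $B=2(K+1)^3$. The network has $\sum_{k=1}^K(K+1)^k\le(K+2)^K$ load buses.

*The input.* Let $b=6Kh+1$. A *stage* of level $K$, at a port $z$ of a last-level gadget, consists of $b$ *base slots*. Their *target* is $z_t=z$. A stage of level $k<K$, at the entry of a level-$k$ gadget, has three consecutive parts:

- a stage of level $k+1$ at the hub;
- a gap of $h$ slots;
- a stage of level $k+1$ at one station, called *critical*.

A level-$k$ stage has $\lambda_k=2^{K-k}b$ base slots and fewer than $2^{K-k}$ gaps. If $k<K$, it releases one job at each station, with the whole stage as its window and with work $\lambda_{k+1}$. At the end of the first part, the adversary declares critical the station whose job received the least work in the base slots of that part.

The input is one stage of level 0, whose length is at most $2^K(b+h)\le T$. Call a job *possible* if it is released under some choice of critical stations, and *selected* if it is released under the actual choices. We also submit every unselected possible job, with $1/K$ of its nominal energy.

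A possible job of nominal energy $e$ is predicted by $[e/K,e]$ until its status is decided, and exactly afterwards. All other demands are known to be zero. Because of the gaps, the status of a job arriving at $r$ is known by the start of slot $r-h$. These predictions therefore obey $\rho$.

*The online peak is at least $3K/16$.* We may assume that the peak is at most $K$. By (2), every rate is then at most $4K/3$. In the gaps of its stage, a level-$k$ job receives work at most $\frac43K2^{K-k}h\le\lambda_{k+1}/2$.

Fix a stage of level $k<K$. Let $f$ and $f'$ be the work that its critical job receives in the base slots of the first and last parts. Then $f+f'\ge\lambda_{k+1}/2$.

Consider the sum, over all base slots $t$, of the drop at $z_t$. In the first part, $z_t$ lies at or beyond the hub. Each of the $K$ jobs receives work at least $f$ there, so together they contribute at least $f$. In the last part, the critical job contributes at least $3f'/4$. The stage thus contributes at least $3\lambda_{k+1}/8=3\lambda_k/16$. Summing over the stages of all $K$ levels, the average drop at the target is at least $3K/16$.

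*The offline peak is at most 4.* Serve jobs only in base slots. In each stage, serve the critical job at rate 1 in the first part, and the other selected jobs at rate 1 in the last part. Serve every unselected job at rate $1/(2K)$ throughout its stage. Fix a base slot $t$ and a bus $z$. There are three kinds of terms in (3).

First, the selected jobs of a gadget contribute at most $1/K$ if $z$ and $z_t$ use the same port of it, by (2). At most one other gadget on the path to $z$ has selected jobs in service, and they contribute at most 1. The total is at most 2.

Second, the unselected jobs of a gadget contribute at most $1/(2K)$. The total is at most $1/2$.

Third, every station has rate at most 1. So the loads at deeper levels contribute at most $\sum_{d\ge1}(K+1)^{d+1}B^{-d}\le1/K$ to the term of each gadget. The total is at most 1. ■

### B. Radial Feeders

The gadget above has cycles. The ratio is unbounded without them as well.

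**Theorem 2:** For every integer $q\ge2$, there is a radial voltage-limited network with at most $3^{q^2+1}$ load buses on which, for $T\ge2^{q^2}$ and without predictions, every online algorithm has competitive ratio at least $q/36$.

*Proof:* See Appendix A. ■

## IV. Algorithm Design and Robustification

Until the proof of Theorem 9, we assume that $E^*_{\rm off}(Z)\le1$. We fix an integer $R\ge1$ and put $L=2^{R+1}$. We have not optimized the constants.

### A. Bundles and Cells

A *bundle* is a list of fractions $f_j\ge0$ of jobs that have already arrived. It has a creation slot, and a due slot no later than the deadline of any of its jobs. Its *size* is $\|\sum_jf_ja_j\|_\infty$.

Serving $y$ units of a bundle of size $\sigma$ means serving the fraction $yf_j/\sigma$ of each job $j$. This adds at most $y$ to every loading. Bundles therefore behave like jobs under a single constraint, and the classical condition for earliest-deadline-first (EDF) service applies.

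**Lemma 3** ([13]; [1, Lemma 1])**:** Suppose that, for all $t_1\le t_2$, the bundles created at or after $t_1$ and due by $t_2$ have total size at most $\gamma(t_2-t_1+1)$. Then EDF at $\gamma$ units per slot completes every bundle on time.

We view the future at a resolution that becomes finer as it approaches. A *dyadic interval* has the form $[\ell2^k,(\ell+1)2^k-1]$ with integers $k,\ell\ge0$. It is *admissible* at slot $t\ge0$ if it is a singleton $\{s\}$ with $s\ge t$, or if $\min J\ge t+|J|$. The maximal admissible intervals are the *cells* of slot $t$. The *home* of a cell $D$ is $D$ itself if $|D|=1$, and otherwise the cell immediately before $D$.

**Lemma 4:** The cells have the following properties.

(a) The cells of slot $t$ partition $[t,\infty)$. The set $\{t\}$ is a cell and is not the home of another cell. Each cell of slot $t+1$ is a cell of slot $t$ or half of one.

(b) A cell $J$ of slot $t$ satisfies $t\ge\min J-3|J|$. If $J\ne\{t\}$, then also $|J|\le\min J-t$.

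(c) The home $H$ of a cell $D$ satisfies $|D|/2\le|H|\le|D|$.

(d) If $D'\subseteq D$ is a cell of a later slot, then its home lies in $D\cup H$.

*Proof:* See Appendix B. ■

### B. The Hedged Reservation Algorithm

Every cell is *owned* by one *market*. A market opens at the end of a slot and initially owns one cell $Q$, its *root*. When an owned cell splits, the market owns both halves. At the end of slot 0, one market opens for each cell other than $\{0\}$.

The *territory* $U$ of a market is the union of $Q$ and its home at the time of opening, so $|U|\le2|Q|$. Territories may overlap. For each slot $s\in U$, the market keeps its own

- *price* vector $p(s)\in\mathbb R^m$, initially $\mathbf 1$;
- *meter* vector $\mu(s)\in\mathbb R^m$, initially $\mathbf 0$;
- list of job fractions *reserved* at $s$, initially empty.

All updates are uniform over a current cell. These quantities are therefore constant on cells, and we write $p(J)$ and $\mu(J)$. A cell $J$ is *hot* in the market if $\|p(J)\|_1>24m$.

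An arriving job $j$ joins the market that owns the cell containing $d_j$. It is *active* until it leaves that market. Let $D_j$ be the current cell containing $d_j$, and $H_j$ its home. Both lie in $U$ by Lemma 4(d), and $\max H_j\le d_j$.

The *quote* $z_j$ is the largest value that $\langle a_j,p(D_j)\rangle$ or $\langle a_j,p(H_j)\rangle$ has taken while $j$ was active. The *weight* $w_j$ is the quote on arrival. By Lemma 4(d), a change of cells never changes a quote.

> **Algorithm 1: Hedged Reservation, slot $t$.** Update the cells and admit the new jobs. Perform Steps 1–4 in each market, and then Step 5.
>
> **1. Hedging.** A pair $(J,i)$ of a cell in $U$ and a constraint is *triggered* if
> $$\sum_{j\text{ active},\ d_j\in J}a_{ij}>48|J|\qquad\text{or}\qquad\mu_i(J)\ge\delta:=300/R.$$
> While some pair is triggered, perform the following *round*.
>
> (i) For every triggered pair, double $p_i(J)$ and reset $\mu_i(J)$ to 0. Update the quotes.
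>
> (ii) Each active job whose quote has just reached or passed a new threshold $2^kw_j$, with $1\le k\le R$, reserves the fraction $1/(R|H_j|)$ at every slot of $H_j$. Add $a_j/(R|H_j|)$ to $\mu(H_j)$. The job leaves if $k=R$.
>
> **2. Early service.** Choose $y_j\in[0,u_j]$ for the active jobs to maximize $\sum_jw_jy_j$ subject to $\sum_ja_jy_j\le L\mathbf 1$. Here $u_j$ is 1 minus the total that $j$ received in Step 2 of earlier slots. The positive $y_j$ form a bundle, due at the earliest deadline among their jobs. Jobs with $y_j=u_j$ leave.
>
> **3. Closing.** Give up every owned cell $J$ that equals $\{t\}$, is hot, or has a hot home. The active jobs with deadlines in $J$ leave and form a bundle with $f_j=1$, due at $\min J$. If $J\ne\{t\}$, we call $J$ *closed*, and a new market opens with root $J$.
>
> **4. Sealing.** Seal every unsealed cell $J\subseteq U$ that is neither owned nor the home of an owned cell. Its reservations form a bundle, due at $\min J$. Its subcells count as sealed.
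>
> **5. Execution.** Serve the bundles of all markets by EDF at $\gamma$ units per slot, with $\gamma$ as in Lemma 8.

Every job leaves by the end of slot $d_j$. When it leaves, its reserved and bundled fractions total at least 1. By Lemma 4(d), sealed cells receive no further reservations. By Lemma 4(a), slot $s$ is sealed by the end of slot $s$. So all deadlines are met if every bundle is completed on time.

### C. Analysis of One Market

A quote at most doubles in a round. Hence a job passes at most one threshold per round, its quote is below $2^{k+1}w_j$ at its $k$-th reservation, and its final quote is below $2^{R+1}w_j$.

**Lemma 5:** Step 1 terminates. The total footprint reserved by a market at any one slot is at most $\kappa\mathbf 1$, where $\kappa=300+(600/R)\log(48m)$.

*Proof:* There are finitely many reservations, so there are finitely many meter triggers. Any other trigger $(J,i)$ doubles the term $a_{ij}p_i(d_j)$ of some active job with $a_{ij}>0$. This can happen only finitely often before that job leaves. Hence Step 1 terminates.

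Consider a cell $D$ at the start of Step 1. The active jobs from earlier slots with deadlines in $D$ have total footprint at most $48\cdot2|D|\mathbf 1$, by Lemma 4(a) and the stopping rule of the previous slot. The new ones add at most $4|D|\mathbf 1$, by Lemma 4(b) and (1). The sum is at most $100|D|\mathbf 1$.

A cell $H$ can be the home only of itself and of the next cell, whose length is at most $2|H|$. So the active jobs with home $H$ have total footprint at most $300|H|\mathbf 1$. It follows that each coordinate of the footprint reserved at a slot grows by at most 300 in one execution of Step 1, and by at most $\delta$ in one round.

Every meter therefore stays below $2\delta$. A meter is reset only when its price doubles. Thus the footprint reserved at $s$ on constraint $i$ is always at most $2\delta(1+\log p_i(s))$.

Now consider the last slot in which $s$ receives a reservation. At the end of the preceding slot, $s$ lay in an owned cell or in the home of one, by Lemma 4(d). That cell was not hot, by Step 3. So $p_i(s)\le24m$ at that time, and the final total is at most $2\delta\log(48m)+300$. ■

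The next lemma is the core of the analysis. Let $\bar p$ denote the final prices of the market, and put $\Phi=\sum_{s\in U}\|\bar p(s)\|_1$.

**Lemma 6:** $\Phi\le2m|U|\le4m|Q|$.

*Proof:* Let $\bar z_j$ be the final quote of job $j$. Put $V=\sum_j\bar z_j$ and $W=\sum_jw_j$, where the sums run over the jobs of this market. We bound $\Phi$ in terms of $V$, and then $V$ in terms of $\Phi$.

*Prices are paid for by quotes.* Doubling $p_i(J)$ increases the total price by $|J|p_i(J)$. For a trigger of the first kind, this is at most

$$\frac1{48}\sum_{j\text{ active},\ d_j\in J}a_{ij}p_i(J).$$

Each summand is an increase in $\langle a_j,p(d_j)\rangle$. These increases total at most $\bar z_j$ for job $j$. So triggers of the first kind cost at most $V/48$.

For a meter trigger, the increase is at most $\delta^{-1}\sum_{s\in J}\mu_i(s)p_i(s)$. Everything in these meters was added at the current price. So meter triggers cost at most $\delta^{-1}$ times the total value of all reservations, each valued at the prices when it was made.

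The $k$-th reservation of job $j$ has value $\langle a_j,p(H_j)\rangle/R<2^{k+1}w_j/R$. If the job makes $k'$ reservations, then $\bar z_j\ge2^{k'}w_j$, and their values total at most $4\bar z_j/R$. Hence

$$\Phi-m|U|\le\frac V{48}+\frac{4V}{R\delta}\le\frac V{24}. \tag{4}$$

*Quotes are bounded by a maximal function.* For a dyadic interval $J$, let $\hat J=[\min J-3|J|,\ \max J+2|J|]$. Then $|\hat J|=6|J|$, and $J'\subseteq J$ implies $\hat J'\subseteq\hat J$. For every integer $\tau$, define

$$p^*_i(\tau)=\max\Big\{\min_{s\in J}\bar p_i(s):\ J\subseteq U\text{ dyadic},\ \tau\in\hat J\Big\},$$

where an empty maximum is 0.

For any $\theta\ge0$, the set $\{p_i^*>\theta\}$ is covered by the intervals $\hat J$, where $J$ runs over the maximal dyadic subintervals of $\{s\in U:\bar p_i(s)>\theta\}$. These $J$ are disjoint. Integrating over $\theta$ and summing over $i$ gives

$$\sum_\tau\|p^*(\tau)\|_1\le6\Phi. \tag{5}$$

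Suppose that $j$ is active in slot $t$, and let $J$ be $D_j$ or $H_j$. By Lemma 4(b) and (c), $[t,d_j]\subseteq\hat J$. Prices are constant on $J$ at that time and never decrease. So $p(J)\le p^*(\tau)$ for all $\tau\in[t,d_j]$. Therefore, for each $\tau\in[r_j,d_j]$,

$$\text{every quote of } j \text{ up to the end of slot }\tau\text{ is at most }\langle a_j,p^*(\tau)\rangle. \tag{6}$$

Let $x^*$ be an offline schedule of peak at most 1. By (5),

$$\sum_j\sum_\tau x_j^*(\tau)\langle a_j,p^*(\tau)\rangle\le6\Phi. \tag{7}$$

In particular, (6) and (7) give $W\le6\Phi$.

*Little weight falls behind the offline schedule.* Let $S_\tau$ be the set of jobs that are still active after Step 2 of slot $\tau$, and let $y(\tau)$ be the solution of that step. We use a perturbation argument similar to one in [8].

Every job in $S_\tau$ has $y_j(\tau)<u_j$. So for small $\epsilon>0$, the vector with entries

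$$(1-\epsilon)y_j(\tau)+\epsilon Lx_j^*(\tau)\mathbf 1_{\{j\in S_\tau\}}$$

is feasible in Step 2. Optimality gives $L\sum_{j\in S_\tau}w_jx_j^*(\tau)\le\sum_jw_jy_j(\tau)$. Since $\sum_\tau y_j(\tau)\le1$, we obtain

$$\sum_\tau\sum_{j\in S_\tau}w_jx_j^*(\tau)\le W/L. \tag{8}$$

*Combining the bounds.* Let $\tau\in[r_j,d_j]$. If $j\notin S_\tau$, then $j$ has already left, and (6) gives $\bar z_j\le\langle a_j,p^*(\tau)\rangle$. If $j\in S_\tau$, we use $\bar z_j\le2^{R+1}w_j=Lw_j$. Weight these inequalities by $x_j^*(\tau)$ and add them. By (7) and (8),

$$V\le6\Phi+W\le12\Phi.$$

Now (4) gives $\Phi-m|U|\le\Phi/2$. ■

Lemma 6 controls only the average price over the territory. Closing the hot cells turns this into a guarantee that does not depend on $T$, because those cells are sparse.

**Lemma 7:** The cells closed by a market with root $Q$ have total length at most $|Q|/2$.

*Proof:* Let $S=\{s\in U:\|\bar p(s)\|_1>24m\}$. Lemma 6 gives $|S|\le|Q|/6$. A closed cell $J$ either lies in $S$, or immediately follows an interval in $S$ of length at least $|J|/2$.

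Extend each maximal interval of $S$ to the right by twice its length. The extended intervals cover all closed cells. The closed cells are disjoint, so their total length is at most $3|S|$. ■

### D. The Competitive Ratio

**Lemma 8:** The bundles of Algorithm 1 satisfy the condition of Lemma 3 with $\gamma=12(4L+48+2\kappa)$.

*Proof:* Fix $t_1\le t_2$ and let $\ell=t_2-t_1+1$. Let $X$ be the union of the cells of slot $t_1-1$ that meet $[t_1,t_2]$, together with the next cell. By Lemma 4(b), the cells that meet $[t_1,t_2]$ each have length at most $\ell$, so their union has length at most $2\ell$. By Lemma 4(c), the next cell has length at most $2\ell$. Thus $|X|\le4\ell$.

A *claim* is a pair of a market and an interval $J\subseteq X$, of one of two kinds:

- the market owns the cell $J$ at the end of slot $t_1-1$; or
- the market opens later, with root $J$.

The *time* of the claim is $t_1-1$ or the opening slot, respectively.

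Claims of the first kind have total length $|X|$. The roots in $X$ that their markets later close are disjoint. By Lemma 7, each further generation of roots has at most half the total length of the previous one. So all claims together have length at most $3|X|\le12\ell$.

Consider a bundle created at or after $t_1$ and due by $t_2$. We assign it to a claim $J$ of its market.

- A bundle from Step 2 is assigned to the claim that contains its due slot. It was created after the time of the claim and by slot $\max J$. By Lemma 4(b), there are at most $4|J|$ such bundles, each of size at most $L$.
- A bundle from Step 3 is assigned to the claim that contains its cell. These cells are disjoint. By the stopping rule of Step 1, the sizes total at most $48|J|$.
- The cell of a bundle from Step 4 was unsealed at the end of slot $t_1-1$, or at the opening of its market if that is later. At that time it lay in an owned cell $J$ or in the home of $J$. Since it begins by $t_2$, Lemma 4(d) and the definition of $X$ give $J\subseteq X$. We assign the bundle to $J$. The sealed cells of a market are disjoint, so by Lemmas 4(c) and 5 the sizes total at most $2\kappa|J|$.

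Each claim thus receives total size at most $(4L+48+2\kappa)|J|$. ■

**Theorem 9:** For every $A\in\mathbb R_+^{m\times n}$ and every integer $R\ge1$, there is a deterministic online algorithm that meets all deadlines and has competitive ratio $O(2^R+\log(2m)/R)$. It uses no predictions and no knowledge of $T$ or $E^*_{\rm off}$. For $m\ge4$, the choice $R=\lceil\frac12\log\log m\rceil$ gives a polynomial-time algorithm with ratio

$$\Gamma=O\!\left(\frac{\log m}{\log\log m}\right).$$

*Proof:* If $E^*_{\rm off}\le1$, Lemmas 3 and 8 show that Algorithm 1 meets all deadlines with peak at most $\gamma=O(2^R+\log(2m)/R)$.

In general, let $O_t$ be the offline optimum of the jobs that have arrived by slot $t$. Put job $j$ in class $k\in\mathbb Z$ if $2^{k-1}<O_{r_j}\le2^k$. Class $k$ has offline optimum at most $2^k$. Run a separate copy of Algorithm 1 on each class, with footprints divided by $2^k$. The peaks total at most $\gamma\sum_{k:\,2^{k-1}<E^*_{\rm off}}2^k\le4\gamma E^*_{\rm off}$.

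For the running time, only markets that receive jobs need to be stored. Their roots have length at most $T$. By Lemma 6, each price is then doubled at most $\log(4mT)$ times. The remaining work consists of bookkeeping and polynomially many linear programs. ■

### E. Algorithm Robustification

In practice, one may prefer a heuristic such as receding horizon control. The next theorem gives it a worst-case guarantee at a small cost. The proof uses doubling with staggered thresholds, in the spirit of earlier methods for combining online algorithms [14].

**Theorem 10:** Let $\pi$ be any online algorithm that meets all deadlines, and let $\Gamma$ be the ratio in Theorem 9. For every integer $N\ge1$, there is an online algorithm $\pi'$ that meets all deadlines and satisfies, on every input $Z$,

$$E^p_{\pi'}(Z)\le\min\Big\{\Big(1+\frac4N\Big)E^p_\pi(Z),\ \ \frac{2^{N+2}}N\,\Gamma\,E^*_{\rm off}(Z)\Big\}.$$

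*Proof:* See Appendix C. ■

In particular, under any distribution of inputs, the expected peak of $\pi'$ is at most $1+4/N$ times that of $\pi$.

## V. Increasing Precision and the Price of Uncertainty

We now determine how much predictions can help. Define

$$F(T,\rho)=\min_{0\le\tau<T}\Big\{\rho(\tau)+\log\frac T{\tau+1}\Big\}.$$

**Theorem 11:** For all $m\ge4$, all $T\ge1$ and all precision profiles $\rho$,

$$\eta^*(m,T,\rho)=\Theta\!\left(\min\Big\{\frac{\log m}{\log\log m},\ F(T,\rho)\Big\}\right),$$

with absolute constants. The lower bound holds on planar voltage-limited networks.

*Proof:* Write $F=F(T,\rho)$. For the upper bound, by Theorem 9 it suffices to achieve ratio $6F$. Let $\tau$ attain the minimum in $F$. Call a job *short* if its window has at most $\tau+1$ slots.

Divide time into blocks of $\tau+1$ slots. At the start of a block, compute an optimal schedule for the predicted upper bounds of the short jobs that will arrive in it. Each bound is at most $\rho(\tau)$ times the true demand, so this schedule has peak at most $\rho(\tau)E^*_{\rm off}$. Serve the true jobs in the same fractions. They finish by the end of the next block, so short jobs contribute at most $2\rho(\tau)E^*_{\rm off}$.

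Serve every other job at a constant rate. The jobs with window lengths in $(\lambda,2\lambda]$ that are present in a given slot lie within an interval of at most $4\lambda$ slots. By (1), they contribute at most $4E^*_{\rm off}$. There are $\lceil\log(T/(\tau+1))\rceil$ such ranges of lengths. The total is at most $6FE^*_{\rm off}$.

For the lower bound, let $K$ be the largest integer with $(K+2)^K\le m$ and $K\le F/4$. If $K<2$, the minimum in the theorem is bounded by a constant, and $\eta^*\ge1$ suffices. Otherwise $K$ is at least a constant times that minimum.

Since $F\le1+\log T$, we have $T\ge2^{4K-1}\ge7K2^K$. Define $h\ge0$ by $h+1=\lfloor T/(7K2^K)\rfloor$. Taking $\tau=h+1$ in the definition of $F$ gives

$$\rho(h+1)\ge F-\log(7K2^K)\ge4K-3K=K.$$

Theorem 1 now yields $\eta^*\ge3K/64$. ■

For example, suppose that day-ahead predictions are accurate within a factor $\rho_2$, and that intra-day predictions made $\tau_0<T$ slots ahead are accurate within a factor $\rho_1\le\rho_2$. The price of uncertainty then has order

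$$\min\Big\{\frac{\log m}{\log\log m},\ \ \log2T,\ \ \rho_1+\log\frac T{\tau_0+1},\ \ \rho_2\Big\}.$$

Thus the ratio stays bounded on all networks exactly when predictions are accurate within a constant factor at a lead time that is a constant fraction of the horizon. Here the current slot counts as part of the lead time.

## VI. Conclusion

We have determined, up to constant factors, the worst-case price of uncertainty for divisible EV charging under nonnegative linear network constraints. Without predictions and with an unrestricted horizon, it is $\Theta(\log m/\log\log m)$. We have also found its dependence on the lead time and relative precision of predictions, and shown that any feasible heuristic can be robustified with an arbitrarily small loss on each input.

Several questions remain open. For radial voltage-limited feeders, our bounds $\Omega(\sqrt{\log n})$ and $O(\log n/\log\log n)$ do not match. Our results concern the worst network of a given size, and we do not compute $\eta^*_Y$ for a particular network, as [1] does for one aggregator. Hard individual rate limits, batteries and nonlinear power flow are also outside our model.

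## Appendix

### A. Proof of Theorem 2

*Proof:* Let $K=q^2$ and $B=2K+1$. The gadget has three ports $c$, $v$ and $f$. Its lines join the entry to $c$ with resistance $1/q$, $c$ to $v$ with resistance $1-1/q$, and the entry to $f$ with resistance 1. Then

$$g\le1,\qquad g(v,v)=1,\qquad g(c,v)=1/q,\qquad g(f,v)=0.$$

The network is a tree with $\sum_{k=1}^K3^k\le3^{K+1}$ load buses.

*The input.* A stage of level $K$ is one slot, whose target $z_t$ is the bus of that stage. A stage of level $k<K$ has $2^{K-k}$ slots. It releases one job at $v$, with the whole stage as its window and with work equal to half the length of the stage. Its first half is a stage at $c$. Its second half is a stage at $v$ if the stage is *critical*, and at $f$ otherwise. The input is one stage of level 0.

The *density* of a completed stage is the average, over its slots, of the number of critical stages that it contains and that cover the slot. The stage itself is included in this count. At its midpoint, the adversary declares a stage critical exactly when both of the following hold:

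- the algorithm has served at most half of its job;
- its first half has density at most $q$.

*The online peak is at least $q/4$.* The job of a critical stage of length $\ell$ contributes at least $\ell/4$ to the sum of the drops at the targets. So if some stage has density above $q$, the average drop at the target during that stage exceeds $q/4$.

Otherwise, in every non-critical stage of level $k<K$, more than half of the job was served in the first half. A stage of length $\ell$ and level $k<K$, critical or not, then contributes at least $\ell/(4q)$. The average drop at the target is at least $K/(4q)=q/4$.

*The offline peak is at most 9.* Serve the job of a non-critical stage at rate 1 in the second half. Now consider a critical stage. By Markov's inequality, at least half of the slots of its first half are covered by at most $2q$ critical stages contained in that half. Serve its job evenly in those slots, at rate at most 2.

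In any slot, at most $2q+1$ jobs of critical stages are in service. This follows by considering the outermost one.

Fix a slot $t$ and a bus $z$, and apply (3). In a gadget where $z$ and $z_t$ use the same port, the job contributes 0 if it is non-critical, and at most $2/q$ if it is critical and in service. These terms total at most $2(2q+1)/q\le6$. At most one other gadget on the path to $z$ has a job in service, and it contributes at most 2. Finally, at most one job per level is in service. So deeper levels add at most $2/(B-1)=1/K$ to the term of each gadget, and at most 1 in total. ■

### B. Proof of Lemma 4

*Proof:* (a) Every singleton in $[t,\infty)$ is admissible, and the admissible intervals containing a given slot have bounded length. Dyadic intervals are nested or disjoint, so the maximal ones form a partition.

An admissible interval of length at least 2 begins at $t+2$ or later. Hence $\{t\}$ is a cell and is not the home of another cell.

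An interval admissible at $t+1$ is admissible at $t$. Conversely, if $J$ is admissible at $t$ and $|J|\ge2$, then both halves are admissible at $t+1$, because $\min J\ge t+|J|\ge t+1+|J|/2$.

(b) The dyadic parent $P$ of $J$ is not admissible. So $\min J\le\min P+|J|<t+3|J|$. The second inequality follows from the definition of admissibility.

(c) Assume that $|D|\ge2$. The dyadic interval of length $|D|/2$ just before $D$ is admissible, so $|H|\ge|D|/2$. If $|H|\ge2|D|$, then $D$ is the left half of its parent. That parent begins after $\min H\ge t+2|D|$ and is therefore admissible, a contradiction.

(d) This is immediate if $|D'|=1$. Otherwise $|D|\ge2$, and the home of $D'$ contains the slot $\min D'-1$, which lies in $D$ or in $H$. By (a), the whole home lies in that earlier cell. ■

### C. Proof of Theorem 10

*Proof:* Simulate $\pi$ on all jobs. Let $O_t$ be as in Theorem 9. Let $P_t$ be the smallest peak of a schedule that serves the jobs arrived by slot $t$ and agrees with $\pi$ through slot $t$. Set $P_0=0$. The value $P_t$ can be computed in slot $t$ by a linear program, and $P_t\le E^p_\pi(Z)$.

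For $s=1,\dots,N$, let $\Theta_s=\{2^{s+Nk}:k\in\mathbb Z\}$. We define a schedule $\pi_s$ as follows. Put job $j$ in *group* $\theta$, where $\theta$ is the smallest element of $\Theta_s$ with $\theta\ge\Gamma O_{r_j}$. The jobs of group $\theta$ have offline optimum at most $\theta/\Gamma$.

Group $\theta$ follows $\pi$ until the first slot $t$ with $P_t>\theta$, if there is one. Starting in that slot, the group *switches*:

- its jobs that arrived before $t$ follow a schedule attaining $P_{t-1}\le\theta$;
- its jobs that arrive from $t$ on are given to a fresh copy of the algorithm of Theorem 9.

All deadlines are met. The group's loading is at most $\theta$ before the switch and at most $2\theta$ afterwards.

Let $\pi'$ be the average of $\pi_1,\dots,\pi_N$. Note that the sets $\Theta_s$ partition the powers of two.

Within each $\pi_s$, the groups that have not switched have total loading at most $E^p_\pi(Z)$. A group switches only if $\theta<E^p_\pi(Z)$. Summing over the powers of two below this value gives

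$$E^p_{\pi'}(Z)\le E^p_\pi(Z)+\frac1N\sum_{\theta<E^p_\pi(Z)}2\theta\le\Big(1+\frac4N\Big)E^p_\pi(Z).$$

Finally, every nonempty group has $\theta<2^N\Gamma E^*_{\rm off}(Z)$. Summing $2\theta/N$ over these powers of two gives the second bound. ■
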